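# The Cost of Giving Up Consensus in Distributed Learning with Adversarial Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vyavahare, Su and Vaidya showed that agents can learn an unknown state despite Byzantine faults, even when their network cannot support consensus. Their key lemma says that, after exponentially many rounds, every agent has heard from an entire source component of one common reduced graph. We ask how long this really takes, and how the answer depends on the number $k$ of source components. Consensus corresponds to $k=1$.

With $N$ non-faulty agents, fewer than $(k+2)N$ rounds always suffice. For fixed numbers of states and faults, $(k+1)N-O(k^2)$ rounds can be necessary. The same counting argument lowers the best known bound for broadcast in dynamic rooted networks from about $(1+\sqrt2)N$ rounds to $2N-3$. Learning itself does not pay the factor $k$. Over networks of $n$ agents, the worst-case constant in the learning rate is $n^{-\Theta(n)}$, with or without consensus. The previous guarantee was doubly exponentially small.

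## I. Introduction

In non-Bayesian learning [2], agents identify an unknown state by combining private signals with their neighbors' beliefs. Su and Vaidya [3] gave an algorithm that tolerates $f$ Byzantine agents, built on the vector consensus step of [4]. Each of its rounds acts as an averaging step over a *reduced graph* of the network. The analysis in [3] requires every reduced graph to have a single source component, which is a condition for consensus. Vyavahare, Su and Vaidya [1] removed that requirement.

The main tool of [1] is its Lemma 1. For every long enough window of rounds, it provides one reduced graph such that each agent gives weight to all members of some source component of that graph. The proof waits until a reduced graph has recurred $N$ times, where $N$ is the number of non-faulty agents. The window is therefore exponentially long in general, and the resulting constant in the learning rate is doubly exponentially small. Neither bound shows whether giving up consensus costs anything.

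We determine this cost in terms of the number $k$ of source components. In the following summary, $f$ and the number of states are fixed.

- The shortest valid window lies between $(k+1)N-O(k^2)$ and $(k+2)N-2k-1$ (Theorems 1 and 2). It is linear under consensus, is $(1+o(1))kN$ for $1\ll k\ll N$, and is $\Theta(N^2)$ when $k$ is unrestricted.
- For $k=1$, some agent is heard by everyone within $2N-3$ rounds (Theorem 3).
- False beliefs decay at least as fast as $e^{-\rho t^2}$, and the best $\rho$ valid on all $n$-agent networks is $n^{-\Theta(n)}$. The same holds on networks that support consensus (Theorem 4).

The closest work on the window concerns broadcast in a sequence of rooted graphs. Függer, Nowak and Winkler [7] proved a bound of $O(N\log\log N)$ rounds. El-Hayek, Henzinger and Schmid [9] improved it to $\lceil(1+\sqrt2)N\rceil$, the best bound we know of. Zeiner, Schwarz and Schmid [8] gave the lower bound $\lceil(3N-1)/2\rceil-2$. It is also shown in [9] that, with $k$ roots per round, some $k$ agents together reach everyone in $O(N)$ rounds, uniformly in $k$. Theorem 2 shows that the property in [1] behaves differently.

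The idea of counting agents and rounds together comes from [9], and the underlying growth of influence sets is standard [6], [8]. Our new step is to freeze the list of counted objects at an intermediate time and then track how much of it the whole network still lacks. Mitra, Richards and Sundaram [5] obtained Byzantine-resilient learning from a different rule, which does no averaging. Our proof of Theorem 4 arranges the agents in layers, as they do.

### A. Preview

Section II gives the model, and Section III recalls the algorithm. Section III-A treats the window and broadcast, and Section III-B treats the learning rate. Section IV lists the remaining gaps. The two extremal constructions are in the appendices.

## II. Problem Formulation

We use the model of [1]. There are $n$ agents, communicating in synchronous rounds over a directed graph $G$. A link $(j,i)$ means that $i$ listens to $j$. An unknown set $\mathcal F$ of at most $f$ agents is faulty, where $f\ge1$. Faulty agents know the whole execution and may send arbitrary, inconsistent messages. The set of non-faulty agents is $\mathcal N$, and $N=|\mathcal N|\ge2$.

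There are $m\ge2$ possible states, and the true one is $\theta^*$. Agent $i$ observes signals $s^i_1,s^i_2,\dots$ from a finite set, drawn independently from $\ell_i(\cdot|\theta^*)$. All likelihoods are positive. Let $D_i(\theta)$ be the Kullback–Leibler divergence $D(\ell_i(\cdot|\theta^*)\,\|\,\ell_i(\cdot|\theta))$. Let $C_0$ be the largest absolute log-likelihood ratio of a single signal. Throughout, $q=mf$.

## III. Learning with Faulty Agents

Each agent keeps a belief $\mu^i_t$, which is uniform at $t=0$. A *Tverberg point* of a multiset $C\subset\mathbb R^m$ is a point common to the convex hulls of the parts in some partition of $C$ into $f+1$ parts. Tverberg's theorem provides one whenever $|C|=q+f+1$. Any $f$ members miss one of the parts, which gives the following property.

> **(T)** A Tverberg point of $C$ lies in the convex hull of what remains after any $f$ or fewer members of $C$ are deleted.

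**Algorithm 1** ([3], [1]; round $t$ at agent $i$).

1. Send $x^i=\log\mu^i_{t-1}$. Form a multiset from $x^i$ and the received vectors, using a default value for any missing message.
2. For each choice of $q+f+1$ entries of this multiset, add one of its Tverberg points to an initially empty multiset $Z^i$.
3. Set $\eta^i_t=\big(x^i+\sum_{z\in Z^i}z\big)/(1+|Z^i|)$.
4. Set $\mu^i_t(\theta)\propto e^{\eta^i_t(\theta)}\prod_{r\le t}\ell_i(s^i_r|\theta)$.

### A. Properties of $\Phi(t,r)$

**Definition 1** ([4]). A *reduced graph* for $\mathcal F$ results from deleting $\mathcal F$ from $G$ and then deleting at most $q$ further incoming links at each agent.

A set of agents is *closed* in a graph if no link enters it from outside. A *source component* is a nonempty set that is closed and strongly connected. In any finite directed graph, distinct source components are disjoint, every nonempty closed set contains one, and every agent is reachable from one.

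**Definition 2.** Let $1\le k\le N$ and $0<\beta<1$. Row stochastic $N\times N$ matrices $A[1],A[2],\dots$ are *$(k,\beta)$-admissible* if, for each $t$, there is a reduced graph $H[t]$ with at most $k$ source components such that
$$A_{ij}[t]\ge\beta\quad\text{whenever } j=i \text{ or } (j,i)\text{ is a link of }H[t].$$
Write $\Phi(t,r)=A[t]\cdots A[r]$, with $\Phi(t,t+1)=I$.

The analyses in [1], [3], [4] represent step 3 by such matrices, with $\beta$ depending only on $G$, $m$ and $f$.

**Definition 3.** A matrix $\Phi$ is *$w$-anchored* if there is a single reduced graph $H$ with the following property. For every $i$, some source component $P$ of $H$ satisfies $\Phi_{ij}\ge w$ for all $j\in P$.

In these terms, Lemma 1 of [1] says that $\Phi(t,r+1)$ is $(\beta^\nu/n)$-anchored once $t-r\ge\nu$. There, $\nu$ is $N$ times the number of reduced graphs.

Our two lemmas hold for an arbitrary sequence of directed graphs $H[1],H[2],\dots$ on $N$ agents. For $0\le s\le t$, let $I_i(s,t)$ be the set of agents from which a message can reach $i$ during rounds $s+1,\dots,t$. In each round the message either waits or crosses one link. Thus $I_i(t,t)=\{i\}$, and $I_i(s-1,t)$ consists of $I_i(s,t)$ together with its incoming neighbors in $H[s]$.

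We call both agents and rounds *items*. At time $t$, agent $i$

- *knows agent $j$* if $j\in I_i(0,t)$;
- *knows round $s$*, where $1\le s\le t$, if $I_i(s,t)$ contains a source component of $H[s]$.

If $j=i$ or $(j,i)$ is a link of $H[t+1]$, then $I_j(s,t)\subseteq I_i(s,t+1)$. Hence known items are never forgotten, and they pass along every link.

**Lemma 1.** *At time $t$, each agent knows all but at most $N-1$ of the $N+t$ items.*

*Proof.* Suppose $i$ does not know round $s$. Then $I_i(s,t)$ is not closed in $H[s]$, so $I_i(s-1,t)$ is strictly larger. The number of unknown rounds is therefore at most $|I_i(0,t)|-1$. The number of unknown agents is $N-|I_i(0,t)|$. ∎

**Lemma 2.** *Fix a time $a$ and a list of $(k+1)(N-1)$ items that exist at that time. Suppose that each of the next $N-k$ graphs has at most $k$ source components. Then at time $a+N-k$ some listed item is known to every agent.*

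*Proof.* Suppose not. Let $\Delta_t$ count the pairs of an agent and a listed item that the agent does not know at time $t$. Lemma 1 gives $\Delta_a\le N(N-1)$.

Consider a round $t$ with $a<t\le a+N-k$, and choose one representative from each source component of $H[t]$. By Lemma 1, at most $k(N-1)$ listed items are unknown to some representative at time $t-1$. So at least $N-1$ listed items are known to all the representatives.

Take such an item. Some agent does not know it at time $t-1$, and $H[t]$ contains a path from a representative to that agent. This path has a link from an agent that knows the item to one that does not. The item therefore reaches a new agent in round $t$.

It follows that $\Delta_t\le\Delta_{t-1}-(N-1)$, and so
$$\Delta_{a+N-k}\le N(N-1)-(N-k)(N-1)=k(N-1).$$
But each of the $(k+1)(N-1)$ listed items contributes at least one pair, a contradiction. ∎

**Theorem 1.** *Let $\nu_k=(k+2)N-2k-1$. For every $(k,\beta)$-admissible sequence, $\Phi(t,r+1)$ is $(\beta^{\nu_k}/N)$-anchored whenever $t-r\ge\nu_k$.*

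*Proof.* Shift time so that $r=0$. Apply Lemma 2 at time $a=(k+1)(N-1)$, listing the rounds $1,\dots,a$. At time $a+N-k=\nu_k$, everyone knows some round $s$. So for each $i$ there is a source component $P_i$ of $H[s]$ with
$$P_i\subseteq I_i(s,\nu_k)\subseteq I_i(0,\nu_k).$$
Every waiting step and every link has weight at least $\beta$. Hence $\Phi_{ij}(\nu_k,1)\ge\beta^{\nu_k}$ for all $j\in P_i$.

For $t\ge\nu_k$, write $\Phi(t,1)=\Phi(t,\nu_k+1)\,\Phi(\nu_k,1)$. Row $i$ of the first factor has an entry of at least $1/N$, say in column $p$. Then $\Phi_{ij}(t,1)\ge\beta^{\nu_k}/N$ for all $j\in P_p$. ∎

The term $kN$ is necessary both in the window and in the exponent of $\beta$. This is so even though Definition 3 allows a reduced graph that never occurs in the window.

**Theorem 2.** *Let $N\ge3k+q+1$ and $0<\beta\le1/N$, and put $L=N-q-\frac52k$.*

*(a) There are a network with $N$ non-faulty agents and a $(k,\beta)$-admissible sequence such that $\Phi\big((k+1)L,\,1\big)$ is not $w$-anchored for any $w>0$.*

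*(b) If $k\ge2$, there is a network with $N$ non-faulty agents that has the following property. For every sufficiently large $t$, there is a $(k,\beta)$-admissible sequence for which $\Phi(t,1)$ is not $w$-anchored for any $w>\beta^{kL}$.*

The proof is in Appendix A.

**Remark.** For fixed $q$, taking $k=\lfloor N/5\rfloor$ shows that $(1-o(1))N^2/10$ rounds can be needed. Theorem 1 shows that $N^2-1$ always suffice. The quadratic cost comes from asking for a *common* reduced graph. By Lemma 1, each agent separately has heard from a whole source component of some $H[s]$ after $N$ rounds.

Listing agents as well as rounds improves the known bounds for broadcast.

**Theorem 3.** *Let $H[1],H[2],\dots$ be arbitrary directed graphs on $N\ge2$ agents. Suppose each has a unique source component, with at least $c\ge1$ members. After $2N+c-4$ rounds, at least $c$ agents are known to everyone. In particular, broadcast in any sequence of rooted trees takes at most $2N-3$ rounds.*

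The bound in [9] for this problem is $\lceil(1+\sqrt2)N\rceil+c-1$.

*Proof.* Put $a=N+c-3$ and $t=a+N-1=2N+c-4$. Suppose that at most $c-1$ agents are known to everyone at time $t$. There are $2(N-1)+(c-1)$ items at time $a$, so we can list $2(N-1)$ items that include none of these agents.

By Lemma 2 with $k=1$, some listed item is known to everyone at time $t$. By the choice of the list, it is a round $s$. The unique source component of $H[s]$ then lies in $I_i(s,t)\subseteq I_i(0,t)$ for every $i$. Its members, at least $c$ of them, are known to everyone. This is a contradiction. ∎

### B. Analysis of Algorithm 1

We use the identifiability condition of [1], imposed for every possible set of faulty agents.

**Assumption 1.** For every $\theta\ne\theta^*$, every $\mathcal F$ with $|\mathcal F|\le f$, and every source component $P$ of a reduced graph for $\mathcal F$, we have $\sum_{j\in P}D_j(\theta)>0$.

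Let $C_1$ be the smallest of these sums. Fix $\theta\ne\theta^*$ and define
$$y^i_t=\log\frac{\mu^i_t(\theta^*)}{\mu^i_t(\theta)},\qquad \Lambda^i_t=\sum_{r\le t}\log\frac{\ell_i(s^i_r|\theta^*)}{\ell_i(s^i_r|\theta)}.$$
With the linear function $\lambda(x)=x(\theta^*)-x(\theta)$, step 4 becomes
$$y^i_t=\lambda(\eta^i_t)+\Lambda^i_t.\tag{1}$$
Also, $\mu^i_t(\theta)\le e^{-y^i_t}$.

The proof in [1] gives $\liminf y^i_t/t^2\ge C_1w/2$ when all long windows are $w$-anchored. By Theorem 2(b), admissibility alone cannot give $w$ larger than $\beta^{\Omega(N^2)}$ when $k$ is unrestricted. To avoid this loss, we work directly with the Tverberg points.

**Lemma 3.** *Let $i\in\mathcal N$, and suppose that $y^j_{t-1}\ge b$ for all $j\in\mathcal N$. Then $\lambda(\eta^i_t)\ge b$.*

*Suppose also that $i$ has at least $q+f$ incoming neighbors, and that $q+1$ of them are non-faulty and satisfy $y^j_{t-1}\ge b+g$, where $g\ge0$. Then*
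$$\lambda(\eta^i_t)\ge b+\gamma g,\qquad\text{where }\gamma=n^{-(q+1)}.$$

*Proof.* Deleting the faulty entries in (T) shows that $\lambda(z)\ge b$ for every $z\in Z^i$. This proves the first claim.

A choice in step 2 that includes the $q+1$ given neighbors has exactly $f$ other entries. By (T), its Tverberg point satisfies $\lambda(z)\ge b+g$. If the multiset in step 1 has $d\le n$ entries, the proportion of such choices is
$$\binom{q+f+1}{q+1}\Big/\binom{d}{q+1}\ge2\gamma.$$
Since $Z^i$ is nonempty, its points carry at least half of the weight in step 3. ∎

**Theorem 4.**

*(a) Under Assumption 1, for every behavior of the faulty agents, every $i\in\mathcal N$ and every $\theta\ne\theta^*$,*
$$\liminf_{t\to\infty}\frac{y^i_t}{t^2}\ge C_1\,n^{-(mf+1)n}\quad\text{almost surely.}$$

*(b) Fix $m$, $f$ and a sensor that distinguishes every pair of states. For every large $n$ there is a network in which each agent has this sensor or an uninformative one, Assumption 1 holds, and every reduced graph has a unique source component. On this network, suppose that no agent is faulty and that Tverberg points are chosen by any fixed function of the multiset. Then some agent $i$ satisfies*
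$$|y^i_t|\le C_0\,n^{-n/(m+1)}\,t^2$$
*for all $t$, all $\theta\ne\theta^*$ and all signal sequences.*

*Proof.* Part (b) is proved in Appendix B. For (a), let $S=\{j:D_j(\theta)\ge C_1/n\}$. Every source component of every reduced graph meets $S$. Consequently, each agent outside $S$ has more than $q+f$ incoming neighbors. Otherwise it would form a source component by itself for a suitable fault set.

Let $S_0=S\cap\mathcal N$. Obtain $S_{l+1}$ from $S_l$ by adding every non-faulty agent that has more than $q$ incoming neighbors in $S_l$. If $S_{l+1}=S_l\ne\mathcal N$, then deleting all links from $S_l$ to $\mathcal N\setminus S_l$ gives a reduced graph with a source component that misses $S$. This is impossible, so $S_{n-1}=\mathcal N$.

If $D_j(\theta)=0$, then $\Lambda^j_t=0$ for all $t$. Otherwise $\Lambda^j_t/t\to D_j(\theta)$ almost surely. Fix a sample path on which these limits hold, and fix $0<\kappa<C_1/n$. From some time $t_0$ on, we have $\Lambda^j_t\ge0$ for all $j\in\mathcal N$ and $\Lambda^j_t\ge\kappa t$ for all $j\in S_0$.

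Put $b_t=\min_{j\in\mathcal N}y^j_t$. By (1) and Lemma 3, $b_t$ is nondecreasing for $t\ge t_0$. For such $t$ we claim that
$$y^i_s\ge b_t+\gamma^l\kappa t\qquad\text{whenever } i\in S_l\text{ and } s\ge t+1+l.$$
For $l=0$, this follows from $y^i_s\ge b_{s-1}+\kappa s$. Assume it for $l$. Agents in $S_l$ then satisfy the claim for $l+1$ as well. For an agent in $S_{l+1}\setminus S_l$, apply Lemma 3 in round $s$ with $b=b_t$ and $g=\gamma^l\kappa t$, and use (1). This proves the claim.

Taking $l=n-1$ gives $b_{t+n}\ge b_t+\gamma^{n-1}\kappa t$. Summing over steps of length $n$ and letting $\kappa\uparrow C_1/n$, we obtain
$$\liminf_{t\to\infty}\frac{b_t}{t^2}\ge\frac{C_1\gamma^{n-1}}{2n^2}\ge C_1\gamma^n.$$
The last step uses $1/\gamma=n^{q+1}\ge2n^2$. ∎

## IV. Conclusion

Allowing $k$ source components lengthens the window in the key lemma of [1] to about $kN$ rounds. It does not change the order $n^{-\Theta(n)}$ of the worst-case learning constant of Algorithm 1.

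Three constants remain undetermined. For fixed $k$, the coefficient of $N$ in the window lies between $k+1$ and $k+2$. For broadcast, the coefficient now lies between $3/2$ and $2$. The constant in the exponent of Theorem 4 lies between $1/(m+1)$ and $mf+1$.

Theorem 2 concerns admissible sequences, which are all that the lemma in [1] uses. We do not claim that faulty agents can force those particular matrices in an execution. Theorem 4 concerns actual executions.

## Appendix A: Proof of Theorem 2

The construction makes $k+1$ rows of the product traverse the same long path, one after another.

**The network.** Put $M=N-2k-q\ge k+1$, and let $e_j=M+1-j$ for $1\le j\le k$. No agent is faulty. The agents are
$$z_1,\dots,z_M,\qquad p_1,\dots,p_k,\qquad p'_1,\dots,p'_k,$$
together with a set $B$ of $q$ auxiliary agents. Each agent outside $B$ has one or two *options*:

- $z_h$ has the option $z_{h+1}$ if $h<M$, and the option $p_j$ if $h=e_j$;
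- $p_j$ has the options $p'_j$ and $z_1$;
- $p'_j$ has the option $p_j$.

Each such agent listens to its options and to enough members of $B$ to have exactly $q+1$ incoming links. Each member of $B$ listens to every other agent.

The simple cycles obtained by following options have the vertex sets
$$P_j=\{p_j,p'_j\}\qquad\text{and}\qquad Q_j=\{p_j,z_1,\dots,z_{e_j}\}.$$
In a reduced graph, every agent outside $B$ retains an incoming link. A closed set that avoids $B$ therefore contains an option of each of its members. This gives the following fact.

> **(C)** In every reduced graph, a source component that avoids $B$ contains some $P_j$ or some $Q_j$.

**The sequence.** For $0\le l\le k$, define a reduced graph $H^{(l)}$ as follows. Members of $B$ keep all their links, and every other agent keeps only the link from one option. Where there is a choice:

- $p_j$ keeps $z_1$ if $j\le l$, and $p'_j$ otherwise;
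- for $j\ge2$, $z_{e_j}$ keeps $p_j$ if $j\le l$, and $z_{e_j+1}$ otherwise.

The source components of $H^{(0)}$ are $P_1,\dots,P_k$. For $l\ge1$, those of $H^{(l)}$ are $Q_l,P_{l+1},\dots,P_k$. So each graph has at most $k$.

Define $A^{(l)}$ by making the rows of $B$ uniform. Every other agent gives weight $\beta$ to itself and $1-\beta$ to its retained option. These matrices are $(k,\beta)$-admissible. Consider
$$\Phi=\big(A^{(0)}\big)^{M}\big(A^{(1)}\big)^{M-1}\cdots\big(A^{(k)}\big)^{M-k}.\tag{2}$$
This product has $(k+1)(M-k/2)=(k+1)L$ factors. Reading it from left to right, each factor enlarges the support of a row by exactly its incoming neighbors in the corresponding graph. Call the block of factors $A^{(l)}$ *phase $l$*.

**The row of $z_1$.** After phase $0$, its support is $\{z_1,\dots,z_M,p_1\}$. For $l\ge1$, the set $\{z_1,\dots,z_M,p_1,\dots,p_l\}$ is closed in $H^{(l)}$. Hence the final support $X$ avoids $B$ and contains no $p'_j$.

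**The row of $p'_j$.** Its support stays within $P_j$ before phase $j$. That phase has $e_j-1$ factors, so it ends with the support inside $P_j\cup\{z_1,\dots,z_{e_j-1}\}$. For $l>j$, the set
$$P_j\cup\{z_1,\dots,z_{e_j-1}\}\cup\{p_{j+1},\dots,p_l\}$$
is closed in $H^{(l)}$, because $z_{e_j-1}=z_{e_{j+1}}$ now keeps $p_{j+1}$. Hence the final support $X_j$ avoids $B$, contains no $p'_i$ with $i\ne j$, and omits $z_{e_j}$.

**Proof of (a).** Suppose $\Phi$ is $w$-anchored with $w>0$. Then one reduced graph has a source component inside $X$ and a source component inside each $X_j$.

By (C), the component inside $X$ contains some $Q_j$. For this $j$, the component inside $X_j$ contains $P_j$ or some $Q_l$, so it contains $p_j$ or $z_1$. Both of these agents belong to $Q_j$. The two components thus intersect and must be equal. This puts $z_{e_j}$ in $X_j$, a contradiction.

**Proof of (b).** Use the construction with parameters $N-1$ and $k-1$. Its product (2) has $T=k(L+3/2)$ factors. Add an agent $o$ that listens only to $z_1$ and to which nobody listens. In these $T$ factors, let $o$ give weight $\beta$ to itself and $1-\beta$ to $z_1$.

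For $t\ge T$, place $t-T$ further copies of $A^{(0)}$ on the left. In these copies, $o$ drops its link and gives weight $1$ to itself. Every graph used has at most $k$ source components.

The supports of the rows $p'_j$ obey the same restrictions as before. The row of $o$ is supported in $\{o\}\cup X$, and its entry in column $o$ is $\beta^T$. If the product is $w$-anchored with $w>\beta^{kL}\ge\beta^T$, then the source component assigned to row $o$ omits $o$ and so lies in $X$. The contradiction in (a) applies again. ∎

**Remark.** When $N>2q$, *every* reduced graph of the network in (a) has at most $k+1$ source components. A component that meets $B$ omits at most $q$ agents, so there is at most one such component. By (C), each of the others contains some $p_j$. Thus the order $kN$ is unchanged if source components are counted over all reduced graphs, rather than only those in the window.

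## Appendix B: Proof of Theorem 4(b)

We adapt the familiar directed chain in which a random walk is very likely to return to its start at every step.

**The network.** Put $u=q+f+1$, $h=\lfloor(n-n/\log n)/u\rfloor$ and $K=n-hu\ge n/\log n$. Form layers $V_1,\dots,V_h$ of $u$ agents each, and call the remaining $K$ agents the *crowd*. Everyone listens to the whole crowd. Each agent in $V_{l+1}$ also listens to $V_l$, and each crowd agent also listens to $V_h$. Only the agents in $V_1$ have the informative sensor.

In any reduced graph, an agent outside $V_1$ retains a link from the preceding layer, since $u>q+f$. Hence every source component meets $V_1$, and Assumption 1 holds. Every source component also contains all but at most $q+f$ crowd agents. Once $K>2(q+f)$, the source component is unique.

**One round.** Suppose no agent is faulty. By induction, the crowd agents always form the same multiset in step 1 and hold the same belief. Let $y_t$ be their common value of $y^i_t$, and define
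$$\delta^l_t=\max_{i\in V_l}|y^i_t-y_t|,\qquad \delta^0_t=0.$$

Each agent's multiset has $K$ entries from the crowd and at most $u+1$ others. By (T), a choice with at most $f$ other entries has the crowd's vector as its Tverberg point. The remaining choices make up a fraction $O(K^{-f-1})$ of all choices. The separate term $x^i$ in step 3 also has weight $O(K^{-f-1})$. Let $\varepsilon=O(K^{-f-1})$ bound the total weight of these remaining terms, and take $n$ large enough that $\varepsilon\le1/4$.

Every Tverberg point lies in the convex hull of the agent's multiset. So (1) gives
$$|y_t-y_{t-1}|\le\varepsilon\,\delta^h_{t-1},$$
$$\delta^l_t\le\varepsilon\max\{\delta^{l-1}_{t-1},\delta^l_{t-1}\}+\varepsilon\,\delta^h_{t-1}+C_0t\,\mathbf 1_{\{l=1\}}.$$

**All rounds.** Induction on $t$ gives $\delta^l_t\le2C_0t(2\varepsilon)^{l-1}$ for $1\le l\le h$. Indeed, for $l=1$ the right side above is at most $(4\varepsilon+1)C_0t$. For $l\ge2$ it is at most $4\varepsilon C_0t(2\varepsilon)^{l-2}$. Summing the increments of the crowd, we obtain
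$$|y_t|\le C_0(2\varepsilon)^ht^2.$$
Finally,
$$(2\varepsilon)^h\le n^{-((f+1)/u-o(1))n}.$$
Since $(f+1)(m+1)=u+m>u$, this is at most $n^{-n/(m+1)}$ for large $n$. ∎
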